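# The price of spiking: the exact error–sparsity tradeoff of an integrate-and-fire network on a redundant dictionary

Claude

*Autonomous unpublished manuscript*

**The hybrid distributed algorithm (HDA) is a network of integrate-and-fire neurons designed to find representations of minimal $l_1$-norm. It has been reported to do as well as analog algorithms, even outside the regime of sparse recovery. Here we ask how much its spikes cost on a generic input, and answer exactly for large, highly redundant random dictionaries. At relative error $1/T$, the $l_1$-norm found by HDA exceeds the optimum by the factor $\log[\cosh(\sqrt2(T-1))+\sqrt2\sinh(\sqrt2(T-1))]/(T-1)$, which decreases from $2$ to $\sqrt2$. The loss arises because half of the energy of the residual ends up as noise generated by the spikes. For one-sided neurons we prove that the factor $\sqrt2$ persists for all time, and that it becomes $\sqrt{2\theta/(2\theta-1)}$ when the threshold is $\theta$ times the spike size. Two-sided neurons can escape this limit only by cancelling a fixed fraction of their own spikes.**

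## 1 Introduction

A standard way to represent a signal in a redundant dictionary is basis pursuit, which selects the coefficients of least $l_1$-norm (Chen, Donoho, & Saunders, 1998). In a spiking network the coefficients are firing rates, so this norm also measures the energy spent on communication.

Hu, Genkin, and Chklovskii (2012) proposed a spiking network for basis pursuit, called HDA, and proved that its representation error decays as $1/t$. Their evidence that it minimizes the $l_1$-norm was numerical. On random dictionaries with 200 elements, its norm differed from that of an analog method by 0.5% on average, over a range that included cases where neither method recovered the planted coefficients (their Fig. 4d). On image patches, it had a similar error–sparsity tradeoff to analog methods (their Fig. 5). They suggested that communicating by spikes may cost nothing in the quality of the solution.

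Later theory has identified conditions under which firing rates solve a convex program (Barrett, Denève, & Machens, 2013; Tang, Lin, & Davies, 2017; Chou, Chung, & Lu, 2019; Mancoo, Keemink, & Machens, 2020). For basis pursuit, the guarantee requires spikes that are very small compared with the threshold. In HDA a spike is as large as the threshold, and no choice of its parameter changes this.

In this paper we compute the price of such spikes. For a random dictionary whose redundancy grows, however slowly, we obtain the whole error–sparsity tradeoff of HDA in closed form. It stays above the optimal tradeoff by a factor of at least $\sqrt2$. Thus HDA fails to solve basis pursuit on typical instances, by an amount that can be stated exactly.

We define the problem and review existing guarantees in §2, and collect the properties of random dictionaries in §3. We derive the tradeoff in §4, prove bounds that hold uniformly in time in §5, and summarize in §6.

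## 2 Problem statement and existing guarantees

Let $f\in\mathbb R^m$ be a unit vector and let $A\in\mathbb R^{m\times n}$ have unit columns $A_j$. Write $\|\cdot\|$ for the Euclidean norm. The optimal tradeoff is

$$\mathrm{BP}(\varepsilon)=\min\{\|u\|_1:\ \|f-Au\|\le\varepsilon\},\tag{1}$$

and $\mathrm{BP}(0)$ is the value of basis pursuit.

A state of the network consists of the time $t$ and the signed spike counts $w\in\mathbb Z^n$, both initially zero. The accumulated residual, the membrane potentials and the output are

$$y=tf-Aw,\qquad v=A^Ty,\qquad u=w/t.\tag{2}$$

Fix a threshold $\theta>1/2$. Time runs while $\|v\|_\infty<\theta$. Otherwise time stands still and a neuron with the largest $|v_j|$ fires, adding $\operatorname{sign}v_j$ to $w_j$. Configurations within such a cascade also count as states. We write $N(t)$ for the number of spikes up to time $t$.

**HDA is the case $\theta=1$.** This is the continuous-time evolution of Hu et al. (2012), with the firing order of their hopping algorithm. Their parameter $\lambda$ only sets the unit of time, so we take $\lambda=1$. We also consider the *one-sided* network, in which a neuron fires only when $v_j\ge\theta$, as biological neurons do.

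A spike lowers $\|y\|^2$ by $2|v_j|-1$. Hence, between any two states,

$$\|y_{\rm end}\|^2-\|y_{\rm start}\|^2+(2\theta-1)\cdot\#\{\text{spikes}\}\le 2\int\langle f,y\rangle\,dt.\tag{3}$$

In particular, $N(t)$ is finite.

The closest earlier result is due to Chou et al. (2019); see also Chou (2023). They view $y$ as a point bouncing inside the dual polytope of (1), a picture we also use. Under a nondegeneracy condition, they show that $u$ approximately solves basis pursuit when the relative spike size $1/\theta$ is below a bound depending on $A$. This does not cover HDA. Tang et al. (2017) prove convergence to the Lasso for a different network, with filtered synaptic currents. Calaim, Dehmelt, Gonçalves, and Machens (2022) study the same geometry for leaky networks, including the "ping-pong" of opposite spikes. To our knowledge, the gap to the optimum at a fixed spike size has not been computed.

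From now on $f$ is fixed and the columns are independent and uniform on the unit sphere. We take the limit

$$n/m\to\infty,\quad \log n=o(m),\qquad\text{and set}\quad L=\log(n/m),\quad R=\sqrt{m/(2L)}.\tag{4}$$

Both $L$ and $R$ tend to infinity. "With high probability" means with probability tending to one. We measure sets of neurons by $\mu(J)=|J|/R^2$.

## 3 Geometry of a random dictionary

Let $\Pi=I-ff^T$ and $\varphi(x)=x-1-\log x$. For a subspace $W\subset\mathbb R^n$ with orthonormal basis $Z=(z_1,\dots,z_d)$, define its *distortion*

$$D(W)=\|Z^TA^Tf\|^2+\operatorname{tr}\varphi(Z^TA^T\Pi AZ).\tag{5}$$

It does not depend on the basis. Apply Gram–Schmidt to $f,Az_1,\dots,Az_d$, obtaining orthonormal vectors $f,q_1,\dots,q_d$. Then $Az_i=\rho_iq_i+\Delta_i$ with $\Delta_i\in\operatorname{span}(f,q_1,\dots,q_{i-1})$, and

$$D(W)=\sum_iD_i,\qquad D_i:=\|\Delta_i\|^2+\varphi(\rho_i^2)\ \ge\ \|\Delta_i\|^2+(\rho_i-1)^2.\tag{6}$$

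Lemma 1 is our only use of randomness. Its part (a) and Lemma 2 are standard in substance: compare Gluskin (1989) for the order of magnitude, and Wang, Donhauser, and Yang (2022) for sharp asymptotics. We prove the forms that we need.

**Lemma 1:** Fix $d$ and $M$. With high probability:

(a) $\|y\|\le(1+o(1))R\max_j\langle A_j,y\rangle$ for all $y\in\mathbb R^m$;

(b) $D(W)\le\mu(J)+o(1)$, uniformly over all $J$ with $\mu(J)\le M$ and all subspaces $W\subset\mathbb R^J$ of dimension at most $d$.

**Proof:** Write $A_j=G_j/\|G_j\|$, where $G$ has standard Gaussian entries. Since $\log n=o(m)$, with high probability $\|G_j\|=(1+o(1))\sqrt m$ for all $j$.

(a) Let $\Phi(y)$ be the average of the $m$ largest numbers $\langle G_j,y\rangle$. For a fixed unit vector $y$, its mean is $(1+o(1))\sqrt{2L}$, and it is an $m^{-1/2}$-Lipschitz function of these $n$ independent Gaussians. It therefore deviates from its mean by more than $L^{1/4}$ with probability at most $2e^{-m\sqrt L/2}$. Take a union bound over a $1/L$-net of the sphere with at most $(3L)^m$ points. Because $\Phi$ is sublinear, the estimate $\Phi(y)=(1+o(1))\sqrt{2L}$ extends from the net to the sphere. This implies (a).

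(b) First replace $A$ by $G/\sqrt m$ and fix $Z$. The variables $m\|\Delta_i\|^2\sim\chi^2_i$ and $m\rho_i^2\sim\chi^2_{m-i}$ are independent (Bartlett's decomposition). For fixed $0<a<1$, the gamma integral and Stirling's formula give $\mathbb E\,e^{amD/2}=O(1)$. Hence, uniformly for bounded $x\ge0$,

$$\mathbb P(D\ge x)\le e^{-mx/2+o(m)}.$$

The number of sets $J$ of a given size $j\le MR^2=o(m)$ is at most

$$(en/j)^j=e^{jL+o(m)}=e^{m\mu(J)/2+o(m)}.$$

A $1/L$-net of the orthonormal frames in $\mathbb R^J$ has at most $(CL)^{dj}=e^{o(m)}$ elements. A union bound proves (b) on these nets.

The case $d=1$ also shows that the operator norms $\|G_J\|/\sqrt m$ are bounded. So passing to arbitrary frames and normalizing the columns changes all the inner products in (5) by $o(1)$. Where $D\le M+1$, the eigenvalues in (5) are bounded away from $0$ and $\infty$. Thus $D$ also changes by $o(1)$. ∎

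We record the consequences used below. Since $\varphi(x)\ge(x-1)^2/C$ wherever $\varphi(x)\le1$,

$$D(W)\le\delta^2\le1\quad\Longrightarrow\quad\|Z^TA^Tf\|\le\delta,\quad\|Z^TA^TAZ-I\|_F\le C\delta.\tag{7}$$

Fix a small $h>0$. Every $x$ with at most $hR^2$ nonzero entries satisfies

$$|\langle f,Ax\rangle|\le C\sqrt h\,\|x\|,\qquad \|Ax\|^2,\ \|\Pi Ax\|^2=(1+O(\sqrt h))\|x\|^2.\tag{8}$$

While time runs, all potentials are at most $\theta$, and spikes reduce $\|y\|$. By Lemma 1(a), every state of either network satisfies

$$\|y\|\le(1+o(1))\theta R.\tag{9}$$

Finally, let $k$ be the change of $w$ between two states separated by at most $hR^2$ spikes. Then $\|\Pi Ak\|=O(R)$ by (9), so (8) gives

$$\|k\|=O(R),\qquad|\langle f,Ak\rangle|=O(\sqrt h\,R).\tag{10}$$

**Lemma 2:** For fixed $0\le\varepsilon<1$, with high probability $\mathrm{BP}(\varepsilon)=(1-\varepsilon+o(1))R$. The same holds under the additional constraint $u\ge0$.

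**Proof:** By Lemma 1(a), the convex hull of the columns contains the centered ball of radius $(1-o(1))/R$. Representing $(1-\varepsilon)f$ gives the upper bound, with $u\ge0$.

For the lower bound, let $u$ minimize (1). Split it, by decreasing magnitude, into pieces $u^0,u^1,\dots$ of $\ell=\lfloor hR^2\rfloor$ entries, as in Candès, Romberg, and Tao (2006). Then $\sum_{i\ge1}\|u^i\|\le\|u\|_1/\sqrt\ell=O(1)$. Since $\|\Pi Au\|\le1$, (8) gives $\|u^0\|=O(1)$. So $\|u\|=O(1)$.

Fix $\eta>0$, and let $H$ index the $\lfloor\eta R^2\rfloor$ largest values of $|\langle A_j,f\rangle|$. Lemma 1(b), applied to the span of $A_H^Tf$, gives $\|A_H^Tf\|^2\le\eta+o(1)$. Consequently $|\langle A_j,f\rangle|\le(1+o(1))/R$ outside $H$, and

$$1-\varepsilon\le\langle f,Au\rangle\le O(\sqrt\eta)+(1+o(1))\|u\|_1/R.$$

Let $\eta\to0$. ∎

## 4 Derivation of the error–sparsity tradeoff

We begin with a heuristic, on which the proof does not rely. Put $Y=y/R$ and $\tau=t/R$, and let $s$ be the number of spikes divided by $R^2$. Appreciable firing starts when $\|Y\|$ reaches $1$, and then holds it there. The signed column of a firing neuron is $y/R^2$ plus a nearly unit vector in a new direction. So the spikes act both as a leak and as a noise:

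$$dY=f\,d\tau-Y\,ds-(\text{noise of squared norm }ds).$$

The noise energy $X=\|\Pi Y\|^2$ obeys $dX/ds=1-2X$ and tends to $1/2$. The component of $Y$ along $f$, and the elapsed time, should then be

$$\alpha(s)=\sqrt{(1+e^{-2s})/2},\qquad\tau(s)=\alpha(s)+\int_0^s\alpha.\tag{11}$$

Take (11) as definitions. Then $\tau(0)=1$ and $\tau'=1/(2\alpha)$, and the inverse function of $\tau$ is

$$S(T)=\log\left[\cosh\big(\sqrt2(T-1)\big)+\sqrt2\sinh\big(\sqrt2(T-1)\big)\right].\tag{12}$$

Its derivative $2\alpha(S)$ decreases from $2$ to $\sqrt2$, and hence so does $S(T)/(T-1)$.

**Theorem 1:** Fix $T>1$ and run HDA until time $t=TR$. Then, in probability,

$$\|f-Au(t)\|\to\frac1T,\qquad\frac{N(t)}{R^2}\to S(T),\qquad\frac{\|u(t)\|_1}{\mathrm{BP}(1/T)}\to\frac{S(T)}{T-1}.$$

For example, the ratio is about $1.59$ at 50% error and $1.44$ at 10% error.

The proof treats Lemma 1(b) as a budget: on average, each neuron may contribute $1/R^2$ to the distortion. Reaching the threshold once uses all of this budget. This forces the heuristic form of the columns and leaves almost nothing for second spikes.

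**Proof:** Constants may depend on $T$. Fix a small $\eta>0$ and then a much smaller $h$, adjusted by $o(1)$ so that $\ell=hR^2$ is an integer. We absorb $o(1)$ terms into powers of $h$. By (3) and (9), $1\le N(TR)\le3TR^2$.

Follow the run until time $TR$, but stop it early if $\lceil\eta R^2\rceil$ neurons have fired at least twice. Let $U$ be the set of neurons that fire at least twice in this run. Call the other firing neurons *single*.

*Step 1: neurons are near threshold shortly before they fire.* Let spike $p$ have neuron $j_p$ and sign $\sigma_p$. Let $V_p=\|v\|_\infty\ge1$ just before it, so that $V_1=1$. Choose the residue $r$ modulo $\ell$ that minimizes $\sum_{p\equiv r}V_p$. Start a new block at spike $1$ and at each spike $p\equiv r$. This gives blocks $b=1,\dots,B$ of sizes $\ell_b\le\ell$, with $B=O(1/h)$. If $V^b$ is the first value of $V_p$ in block $b$, then

$$\sum_b\ell_bV^b\le\ell+\sum_pV_p.\tag{13}$$

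Let $Y_{b-1}$ be the value of $y/R$ just before the first spike of block $b$, and let $Y_B$ be its final value. Let $k_b$ be the change of $w$ in block $b$. Then

$$Y_0=F_0f,\qquad Y_b=Y_{b-1}+F_bf-Ak_b/R,$$

where the scaled durations satisfy $F_b\ge0$ and $\sum_bF_b\le T$. For $p$ in block $b$, define $d_p=V^b-\sigma_pR\langle A_{j_p},Y_{b-1}\rangle$. Thus

$$d_p\ge0,\qquad\sigma_pR\langle A_{j_p},Y_{b-1}\rangle\ge1-d_p.\tag{14}$$

By the firing rule, $V_p=\sigma_pv_{j_p}$ just before spike $p$. Expand this potential from the start of the block and sum over the block:

$$\sum_{p\in b}d_p=\Big(\ell_bV^b-\sum_{p\in b}V_p\Big)+\frac{\ell_b-\|Ak_b\|^2}{2}+\int\langle f,A(w_{\rm end}-w(t))\rangle\,dt.$$

The integral runs over the duration of the block, and is $O(\sqrt h\,R^2F_b)$ by (10). Two opposite spikes of one neuron in the block have $d_p+d_{p'}=2V^b\ge2$, so $\ell_b-\|k_b\|_1\le\sum_{p\in b}d_p$. By (8),

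$$\ell_b-\|Ak_b\|^2\le\sum_{p\in b}d_p-\tfrac12\big(\|k_b\|^2-\|k_b\|_1\big)+C\sqrt h\,\ell_b.$$

Here $\|k_b\|^2\ge\|k_b\|_1$ because $k_b$ is an integer vector. Summing over blocks and using (13), we get

$$\sum_bE_b\le C\sqrt h,\qquad E_b:=R^{-2}\Big(\sum_{p\in b}d_p+\|k_b\|^2-\|k_b\|_1\Big).\tag{15}$$

In particular, at most $C\sqrt h\,R^2$ neurons fire twice within one block.

*Step 2: single neurons act as a leak and a noise.* Consider the neurons of $U$ whose first two spikes lie in different blocks. Group them into classes $U_i$ according to these two blocks and to whether the two signs agree. Put $\mu_i=\mu(U_i)$. Let $z_i$ be the normalized indicator of $U_i$, with each entry given the sign of that neuron's first spike. Let $W\subset\mathbb R^U$ be spanned by the $z_i$ and by the restrictions $k_b^U$ of $k_b$ to $U$. Its dimension is bounded in terms of $h$.

Suppose block $b$ contains $h_bR^2$ spikes of single neurons. Take an orthonormal basis of $W$, followed by the normalized vectors $k_b-k_b^U$ in the order of $b$. Applying (6) to this frame gives

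$$A(k_b-k_b^U)/R=\sqrt{h_b}\,(\rho_bq_b+\Delta_b).$$

The vector $Y_{b-1}$ lies in the span of $f$, $AW$ and $q_1,\dots,q_{b-1}$, so it is orthogonal to $q_b$. By (14), $\sqrt{h_b}\langle\Delta_b,Y_{b-1}\rangle\ge h_b-E_b$. Define

$$\zeta_b=\Delta_b+(\rho_b-1)q_b-\sqrt{h_b}\,Y_{b-1}.$$

If $h_b=0$, omit the block from the frame and set $q_b$, $\zeta_b$ and $D_b$ to zero. Expanding the square gives

$$\|\zeta_b\|^2\le D_b-2h_b+2E_b+h_b\|Y_{b-1}\|^2.$$

Lemma 1(b) gives $D(W)+\sum_bD_b\le\mu(U)+\sum_bh_b+o(1)$. Together with (9) and (15), this yields

$$D(W)+\sum_b\|\zeta_b\|^2+\sum_bh_b\big|1-\|Y_{b-1}\|^2\big|\le\delta^2,\qquad\delta^2:=\mu(U)+C_1\sqrt h,\tag{16}$$

for a constant $C_1\ge1$. Note that $\sqrt h\le\delta^2\le2\eta$.

The evolution now reads

$$Y_b=(1-h_b)Y_{b-1}+F_bf-Ak_b^U/R-\sqrt{h_b}\,(q_b+\zeta_b).\tag{17}$$

Put $\chi_{bl}=\prod_{l<i\le b}(1-h_i)$, which is at least $\chi_*:=e^{-6T}$. The solution is

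$$Y_b=a_bf-Ax_b-\sum_{l=1}^b\chi_{bl}\sqrt{h_l}\,(q_l+\zeta_l),\tag{18}$$

where $a_b=\sum_{l=0}^b\chi_{bl}F_l\in[0,T]$ and $x_b=\sum_{l=1}^b\chi_{bl}k_l^U/R\in W$. With $s_b=h_1+\dots+h_b$, a Riemann sum gives

$$\nu_b:=\sum_{l=1}^b\chi_{bl}^2h_l=1-\alpha(s_b)^2+O(h).$$

By Cauchy–Schwarz, the $\zeta$-terms in (18) have total norm at most $\delta$.

*Step 3: the neurons of $U$ have little effect.* Let $P$ be the orthogonal projection onto $AW$. Then $Pq_b=0$, and $\|Pf\|\le C\delta$ by (7). Suppose $U$ emits $r_bR^2$ spikes in block $b$. By (8), (14) and the definition of $E_b$,

$$\begin{aligned}\|(1-h_b)PY_{b-1}-Ak_b^U/R\|^2&\le\|PY_{b-1}\|^2-2(1-h_b)(r_b-E_b)+(1+C\sqrt h)(r_b+E_b)\\&\le\|PY_{b-1}\|^2-r_b/2+4E_b.\end{aligned}$$

The remaining terms of (17) project to $F_bPf-\sqrt{h_b}P\zeta_b$, whose norms sum to at most $C\delta$. Therefore, for every $b$,

$$\|PY_b\|^2+\tfrac12\sum_{l\le b}r_l\le C\delta^2+C\delta\max_l\|PY_l\|.$$

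This gives $\max_b\|PY_b\|\le C\delta$. Applying $P$ to (18) and using (7), we conclude that

$$\sum_br_b\le C\delta^2,\qquad\|x_b\|\le C\delta,\qquad\|Y_b\|^2=a_b^2+\nu_b+O(\delta).\tag{19}$$

*Step 4: second spikes exceed the budget.* Define vectors in $\mathbb R^{B+1}$ by

$$\begin{aligned}\psi_b&=(a_b,\ \chi_{b1}\sqrt{h_1},\dots,\chi_{bb}\sqrt{h_b},\ 0,\dots,0),\\ \xi_i&=(\langle Az_i,f\rangle,\ -\langle Az_i,\zeta_1\rangle,\dots,-\langle Az_i,\zeta_B\rangle).\end{aligned}$$

By (9) and (19), $\|\psi_b\|^2\le1+C\delta$. The $z_i$ are orthonormal, so (7) and (16) give

$$\sum_i\|\xi_i\|^2\le D(W)+(1+C\delta)\sum_b\|\zeta_b\|^2\le(1+C\delta)\delta^2.\tag{20}$$

Equation (18) shows that $\langle Az_i,Y_b\rangle=\langle\xi_i,\psi_b\rangle-\langle Az_i,Ax_b\rangle$. Let $\Sigma$ be the compression of $A^TA$ to $W$. The last inner product differs from $\langle z_i,x_b\rangle$ by at most $\omega_i:=\|(\Sigma-I)z_i\|\max_b\|x_b\|$. By (7) and (19), $\sum_i\omega_i^2\le C\delta^4$.

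Suppose the first two spikes of class $i$ lie in blocks $b<b'$. Abbreviate $\psi=\psi_{b-1}$, $\psi'=\psi_{b'-1}$ and $\chi=\chi_{b'-1,b}$. Then $\langle z_i,x_{b-1}\rangle=0$ and $\langle z_i,x_{b'-1}\rangle=\chi\sqrt{\mu_i}$. Summing (14) over the first spikes of the class, and then over its second spikes, gives

$$\sqrt{\mu_i}\,\langle\xi_i,\psi\rangle\ge\mu_i-\gamma_i,\qquad\pm\sqrt{\mu_i}\,\langle\xi_i,\psi'\rangle\ge(1\pm\chi)\mu_i-\gamma_i.$$

The upper sign applies when the two spikes agree. The error $\gamma_i$ is $\sqrt{\mu_i}\,\omega_i$ plus the sum of $d_p/R^2$ over these spikes, so $\sum_i\gamma_i\le C\delta^3+C\sqrt h$.

We claim that in both cases

$$(1+C\delta)\sqrt{\mu_i}\,\|\xi_i\|\ge(1+\chi_*)\mu_i-3\gamma_i.\tag{21}$$

For equal signs, this follows from the second inequality above. For opposite signs, the two inequalities give

$$\sqrt{\mu_i}\,\langle\xi_i,2\psi-\psi'\rangle\ge(3-\chi)\mu_i-3\gamma_i.$$

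Entrywise, $\psi'\ge(1-h)\chi\psi\ge0$, so $\|2\psi-\psi'\|^2\le(5-4\chi)(1+C\delta)$. Since $(3-\chi)/\sqrt{5-4\chi}\ge3/\sqrt5>1+\chi_*$, the claim follows.

Now sum (21) over $i$. Use Cauchy–Schwarz and (20) on the left, and $\delta^2-C\sqrt h\le\sum_i\mu_i\le\delta^2$ from Step 1. The result is

$$\chi_*\delta^2\le C\delta^3+C\sqrt h.$$

Because $\delta^2\le2\eta$, a sufficiently small $\eta$ gives $\delta^2\le C\sqrt h$. For small $h$ this means $\mu(U)<\eta$. So the run was not stopped early, and $\sum_bF_b=T$.

*Step 5: integration.* By (19), $\|Y_b\|^2-1=a_b^2-\alpha(s_b)^2+O(h^{1/4})$. Since $a_b\ge0$ and $\alpha\ge1/\sqrt2$, (9) and (16) imply

$$a_b\le\alpha(s_b)+O(h^{1/4}),\qquad\sum_bh_b|a_{b-1}-\alpha(s_{b-1})|=O(h^{1/4}).\tag{22}$$

Summing $F_b=a_b-a_{b-1}+h_ba_{b-1}$, we obtain

$$\sum_{l=0}^bF_l=\tau(s_b)+a_b-\alpha(s_b)+O(h^{1/4}).\tag{23}$$

At $b=B$ this gives $T\le\tau(s_B)+O(h^{1/4})$. In particular, $s_B$ is bounded away from zero.

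The blocks with $s_b\ge s_B-h^{1/8}$ have $\sum h_b\ge h^{1/8}$. By (22), one of them has $|a_{b-1}-\alpha(s_{b-1})|=O(h^{1/8})$. Applying (23) at $b-1$ gives $T\ge\tau(s_B)-O(h^{1/8})$. Hence $s_B=S(T)+O(h^{1/8})$.

Returning to (23) gives $a_B=\alpha(s_B)+O(h^{1/8})$, and so $\|Y_B\|=1+O(h^{1/8})$. Finally,

$$\|f-Au\|=\frac{\|Y_B\|}{T},\qquad s_B\le\frac{\|w\|_1}{R^2}\le\frac{N(t)}{R^2}=s_B+\sum_br_b.$$

Use (19) and Lemma 2, and let $h\to0$. ∎

## 5 Performance guarantees uniform in time

Theorem 1 fixes the tolerance before the dimension grows. This leaves the possibility that a given network slowly learns a better representation. Indeed, over long times neurons must fire again and again, so their columns are no longer new directions. Theorem 2 shows that reusing neurons does not help, as long as their spikes do not cancel. It also covers every threshold.

**Theorem 2:** Fix $\theta>1/2$ and $\varepsilon>0$. There are constants $T_0$ and $\delta>0$ such that, with high probability,

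$$\left|\frac{\|u(t)\|_1}{\mathrm{BP}(0)}-\sqrt{\frac{2\theta}{2\theta-1}}\right|\le\varepsilon$$

holds

(a) for the one-sided network, simultaneously for all $t\ge T_0R$;

(b) for the two-sided network, simultaneously for all $t\ge T_0R$ at which $\|w(t)\|_1\ge(1-\delta)N(t)$.

The main step is a lower bound on the noise energy. When all neurons are distinct, it is a discrete version of the formula of Cameron and Martin (1944) for the integrated square of Brownian motion. The positivity of a Green's function extends it to arbitrary repetitions.

**Proof:** In the one-sided network $\|w\|_1=N$, so we can prove both parts together. Constants may depend on $\theta$.

Fix a large integer $B$, and take $h=B^{-1/2}+o(1)$ with $hR^2$ an integer. Then fix a much larger integer $K$. We write $o_K(1)$ for quantities that vanish when $m\to\infty$ and then $K\to\infty$, with $B$ fixed.

By (9), the network never stops firing. Cut the run into blocks of $hR^2$ spikes, and group these into windows of $B$ blocks. Within a window, let $k_b$ be the change of $w$ in block $b$. Let $Y_b$ be $y/R$ just after this block. Let $Y_0$ be the value at the end of the previous window, or $0$ in the first window. Put

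$$a_b=\langle f,Y_b\rangle,\qquad X_b=\|\Pi Y_b\|^2,\qquad g_b=\frac{\langle f,Ak_b\rangle}{hR}.$$

Block $b$ lasts for time $RF_b$, where

$$F_b=a_b-a_{b-1}+hg_b\ge0.\tag{24}$$

A bar denotes the average over $b=1,\dots,B$. Call a window *good* if $\|\sum_bk_b\|_1\ge(Bh-K^{-2})R^2$. Steps 1–3 show that every good window has

$$\bar g=\sqrt{1-1/(2\theta)}+O(h^{1/4}).\tag{25}$$

They use Lemma 1 for a single pair $(d,M)$, so they apply to all windows at once.

*Step 1: a budget weighted by spike counts.* Let $H$ be the set of neurons that fire with both signs, or more than $K$ times, in the window. By (10), $\|\sum_bk_b\|\le CBR$. Together with goodness, this gives $\mu(H)\le CB^2/K^2$. The number of spikes emitted by $H$ is then at most

$$R^2/K^2+CBR\sqrt{|H|}=o_K(1)R^2.$$

Also $\langle f,Ak_b^H\rangle=o_K(1)R$, by Lemma 1(b) and (10).

Group the other firing neurons into classes according to their vector $\kappa_i\in\mathbb Z_{\ge0}^B$ of spike counts per block. Let class $i$ have measure $\mu_i$ and normalized signed indicator $z_i$. Order the classes so that $p_i:=\|\kappa_i\|_1\le K$ is nonincreasing. Then

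$$\frac{k_b}{R}=\frac{k_b^H}{R}+\sum_i\sqrt{\mu_i}\,\kappa_{ib}z_i,\qquad h-o_K(1)\le\sum_i\mu_i\kappa_{ib}\le h.$$

Apply (6) to an orthonormal basis of $\operatorname{span}\{k_b^H\}$ followed by $z_1,z_2,\dots$. For each $p\le K$, Lemma 1(b) applied to an initial segment of this frame gives

$$\sum_{p_i\ge p}D_i\le\mu(H)+\sum_{p_i\ge p}\mu_i+o(1).$$

Sum over $p=1,\dots,K$. With $c_i=\langle f,Az_i\rangle$ and $\beta_{il}=\langle q_i,Az_l\rangle$, we obtain

$$\sum_ip_ic_i^2+\sum_i\Big(p_i\varphi(\rho_i^2)+\sum_{l>i}p_l\beta_{il}^2\Big)\le Bh+o_K(1).\tag{26}$$

Since $hg_b=\sum_i\sqrt{\mu_i}\,\kappa_{ib}c_i+o_K(1)$, Cauchy–Schwarz gives

$$h\sum_bg_b^2\le\sum_ip_ic_i^2+o_K(1).\tag{27}$$

*Step 2: repeated spikes do not reduce the noise.* The differences $\langle q_i,Y_{b-1}-Y_b\rangle$, for $b=1,\dots,B$, form the vector

$$\gamma_i=\rho_i\sqrt{\mu_i}\,\kappa_i+\sum_{l>i}\beta_{il}\sqrt{\mu_l}\,\kappa_l.$$

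Let $\partial:\mathbb R^{B+1}\to\mathbb R^B$ be the difference operator. Then $\Lambda=\partial\partial^T$ is tridiagonal with entries $-1,2,-1$, and $\partial^T\Lambda^{-1}\partial$ is an orthogonal projection. Setting $Q=\theta^2\Lambda/h$, we therefore have

$$\frac h{\theta^2}\sum_{b=0}^BX_b\ge\sum_i\gamma_i^TQ^{-1}\gamma_i.\tag{28}$$

Define

$$Q_i=Q+\sum_{l>i}\mu_l\operatorname{diag}(\kappa_l),\qquad M_i=\mu_iQ_i^{-1}\operatorname{diag}(\kappa_i).$$

The matrix $Q_i$ is positive definite with nonpositive off-diagonal entries, so all entries of its inverse are nonnegative. Now

$$\begin{aligned}\sum_{l>i}p_l\beta_{il}^2+\gamma_i^TQ^{-1}\gamma_i&\ge\rho_i^2\mu_i\,\kappa_i^T\Big(Q+\sum_{l>i}\frac{\mu_l}{p_l}\kappa_l\kappa_l^T\Big)^{-1}\kappa_i\\&\ge\rho_i^2\mu_i\,\kappa_i^TQ_i^{-1}\kappa_i\\&\ge\rho_i^2\operatorname{tr}M_i.\end{aligned}$$

The first line is the minimum over the $\beta_{il}$. The second uses $\kappa_l\kappa_l^T\preceq p_l\operatorname{diag}(\kappa_l)$. The third drops the nonnegative off-diagonal terms and uses $\kappa_{ib}^2\ge\kappa_{ib}$.

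The eigenvalues of $M_i$ are nonnegative, and at most $p_i$ of them are nonzero. Minimizing over $\rho_i$ and applying the inequality of arithmetic and geometric means gives

$$p_i\varphi(\rho_i^2)+\rho_i^2\operatorname{tr}M_i\ge p_i\log\Big(1+\frac{\operatorname{tr}M_i}{p_i}\Big)\ge\log\det(I+M_i)=\log\frac{\det Q_{i-1}}{\det Q_i}.$$

The right-hand sides telescope to

$$\log\frac{\det(\Lambda+(h/\theta)^2I)}{\det\Lambda}+o_K(1)\ \ge\ B\log(1+h/\theta)-\log(B+1)+o_K(1).$$

Here we used $\det\Lambda=B+1$ and $\det(\Lambda+x^2I)\ge(1+x)^B$ for $x\ge0$. The latter holds because the successive pivots obey $r\mapsto2+x^2-1/r$ and so remain at least $1+x$.

Combine this with (26)–(28) and divide by $Bh$. For large $K$,

$$\overline{g^2}+\frac1\theta-\frac{\bar X}{\theta^2}\le1+O(\sqrt h).\tag{29}$$

In particular $\overline{g^2}=O(1)$, and $\bar F=O(h)$ by (24).

*Step 3: the energy balance forces equality.* By (10), at time $Rx$ into block $b$ we have $\langle f,y\rangle/R=a_{b-1}+x+O(\sqrt h)$. Insert this into (3) and use (24). The result is

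$$e_b:=2a_bg_b-(2\theta-1)-\frac{X_b-X_{b-1}}h\ \ge\ -hg_b^2-\frac{CF_b}{\sqrt h}.$$

So the negative part of $e_b$ has average $O(\sqrt h)$. Moreover $\bar e=2\,\overline{ag}-(2\theta-1)+O(h)$. By (29),

$$\overline{(\theta g-a)^2}+\overline{(\theta^2-a^2-X)}+\theta\bar e=\theta^2\,\overline{g^2}+\theta-\bar X-\theta^2+O(h)\le O(\sqrt h).$$

By (9), $\theta^2-a_b^2-X_b\ge-o(1)$. Thus each of the three terms on the left is small. Write $\approx$ when two sequences differ by $O(h^{1/4})$ in average absolute value. We have shown that

$$\theta g_b\approx a_b,\qquad a_b^2\approx\theta^2-X_b,\qquad e_b\approx0.$$

It follows that $(X_b-X_{b-1})/h=1-2X_b/\theta+\epsilon_b$ with $\epsilon_b\approx0$. Hence

$$(1+2h/\theta)\,|X_b-\theta/2|\le|X_{b-1}-\theta/2|+h|\epsilon_b|.$$

Summing over $b$ gives $X_b\approx\theta/2$, and so $|a_b|\approx\sqrt{\theta^2-\theta/2}$.

It remains to fix the sign of $a_b$. By (24), $(1+h/\theta)a_b\ge a_{b-1}-h|g_b-a_b/\theta|$. The negative parts therefore satisfy

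$$(1+h/\theta)\,a_b^-\le a_{b-1}^-+h|g_b-a_b/\theta|.$$

Summing gives $a_b^-\approx0$. Since $g_b\approx a_b/\theta$, this proves (25).

*Step 4: adding up the windows.* Each window contains $BhR^2$ spikes. By (24) and (25), a good window lasts for time

$$BhR\left(\sqrt{1-1/(2\theta)}+O(h^{1/4})\right).$$

By (9), (10) and (24), any window lasts at most $CBR$.

Each complete window that is not good contributes more than $R^2/K^2$ to $N(t)-\|w(t)\|_1$. Under our hypothesis, such windows form a fraction $O(\delta K^2Bh)$ of those before time $t$. Choosing $\delta$ small and $T_0$ large, we get

$$\frac{tR}{N(t)}=\sqrt{1-1/(2\theta)}+O(h^{1/4})\qquad\text{for }t\ge T_0R.$$

Since $(1-\delta)N(t)\le t\|u(t)\|_1\le N(t)$, Lemma 2 and a large choice of $B$ complete the proof. ∎

Cancelled spikes also cost energy, so Theorem 2 has an unconditional consequence for HDA.

**Corollary:** There are absolute constants $c_0>0$ and $T_1$ such that, with high probability, HDA satisfies $N(t)\ge(1+c_0)\,t\,\mathrm{BP}(0)$ for all $t\ge T_1R$.

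**Proof:** Apply Theorem 2(b) with $\theta=1$ and $\varepsilon=0.1$, and take $T_1\ge T_0$. If its hypothesis holds at time $t$, then $N(t)\ge1.3\,t\,\mathrm{BP}(0)$. Otherwise, (9) gives

$$N(t)>\frac{t\|u(t)\|_1}{1-\delta}\ge\frac{t\,\mathrm{BP}(2/T_1)}{1-\delta}.$$

Take also $T_1\ge4/\delta$ and use Lemma 2. ∎

## 6 Summary

On a highly redundant random dictionary, HDA represents a generic input with an $l_1$-norm between $\sqrt2$ and $2$ times the optimum at the same error. Equation (12) determines the factor at every tolerance. The thresholds bound the energy of the residual, and the spikes fill half of that energy with noise. The neurons that reach threshold are consequently less correlated with the input than those chosen by basis pursuit, in the end by a factor of $\sqrt2$.

For one-sided neurons the loss is permanent. For small spikes its relative size is about $1/(4\theta)$. In this limit, therefore, a spike size independent of the dimension suffices for any prescribed accuracy, but no fixed spike size is exact.

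Two points remain open. For two-sided neurons, Theorem 1 shows that cancellations are negligible at every fixed tolerance, but we have not excluded sustained ping-pong at much later times. Doing so would remove the hypothesis in Theorem 2(b). We also give no rate of convergence in the redundancy. Our large parameter is $\log(n/m)$, so the results do not conflict with the simulations of Hu et al. (2012), in which $n/m\le10$.

## References

Barrett, D. G. T., Denève, S., & Machens, C. K. (2013). Firing rate predictions in optimal balanced networks. *Advances in Neural Information Processing Systems, 26*, 1538–1546.

Calaim, N., Dehmelt, F. A., Gonçalves, P. J., & Machens, C. K. (2022). The geometry of robustness in spiking neural networks. *eLife, 11*, e73276.

Cameron, R. H., & Martin, W. T. (1944). The Wiener measure of Hilbert neighborhoods in the space of real continuous functions. *Journal of Mathematics and Physics, 23*, 195–209.

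Candès, E. J., Romberg, J., & Tao, T. (2006). Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics, 59*, 1207–1223.

Chen, S. S., Donoho, D. L., & Saunders, M. A. (1998). Atomic decomposition by basis pursuit. *SIAM Journal on Scientific Computing, 20*, 33–61.

Chou, C.-N. (2023). *The computational lens: From quantum physics to neuroscience.* arXiv:2310.20539.

Chou, C.-N., Chung, K.-M., & Lu, C.-J. (2019). On the algorithmic power of spiking neural networks. *Innovations in Theoretical Computer Science.* arXiv:1803.10375.

Gluskin, E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik, 64*, 85–96.

Hu, T., Genkin, A., & Chklovskii, D. B. (2012). A network of spiking neurons for computing sparse representations in an energy efficient way. *Neural Computation, 24*, 2852–2872. arXiv:1210.1530.

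Mancoo, A., Keemink, S. W., & Machens, C. K. (2020). Understanding spiking networks through convex optimization. *Advances in Neural Information Processing Systems, 33*.

Tang, P. T. P., Lin, T.-H., & Davies, M. (2017). Sparse coding by spiking neural networks: Convergence theory and computational results. arXiv:1705.05475.

Wang, G., Donhauser, K., & Yang, F. (2022). Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. *International Conference on Artificial Intelligence and Statistics.*
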